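# A Laguerre Limit for Overfitted GPH-Filtered Hannan–Rissanen Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GPH-filtered Hannan–Rissanen criterion fits ARMA regressions of growing order, with coefficients in a ball of radius $K$, to a series filtered with an estimated memory parameter. Most of these regressions are overfitted in both orders, so the true model determines their polynomials only up to a common factor. We find the factor that least squares chooses. For a pilot autoregression of suitable polynomial length, the fitted polynomials converge in $\ell^2$ to a nonrandom limit. At orders $O(\log^2 n)$ this limit contains the singular factor $\exp\{-\lambda z/(1-z)\}$, with an explicit $\lambda>0$. The factor is caused by the filtering error, and it persists although that error tends to zero. At orders $o(\log^2 n)$ the coefficients approach the boundary of the ball, however large $K$ is. We also find the limit of the selected model under small penalties. For a fixed filtering error, we show that the exact root-exponential rate of the population loss is given by an arithmetic–geometric mean of the two orders.

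## 1. Introduction

Cai [4] selects ARFIMA orders by filtering the data with a Geweke–Porter-Hudak (GPH) estimate of the memory parameter and comparing Hannan–Rissanen regressions [7] over a growing rectangle, such as
$$0\le p,q\le M_n,\qquad M_n\to\infty .$$
The coefficients are confined to a Euclidean ball of radius $K$, and the selector is consistent under separation and penalty conditions. That analysis concerns residual variances and does not describe the models being fitted. All but a vanishing fraction of the candidates exceed both true orders, and for them any common factor of small enough degree may be inserted in the two true polynomials. We ask which factor the regression chooses.

The answer involves the Laguerre generating function
$$E_\lambda(z)=\exp\Big(-\frac{\lambda z}{1-z}\Big)=\sum_{j\ge0}L_j^{(-1)}(\lambda)z^j, \tag{1.1}$$
which is $e^{\lambda/2}$ times a singular inner function. The filtering error leaves a weak branch point at $z=1$ in the transfer function. The regression can hide it by making both polynomials very small near that point. Doing so requires coefficient norm, which is limited by the ball and by the noise of the pilot autoregression. The optimal compromise produces $E_\lambda$.

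Hannan and Kavalieris [6] observed that a pilot autoregression of order $h$ contributes a term of order $h/n$ to the second-stage criterion. The ridge term in Lemma 5.1 is a uniform version of that effect. Huang, Chan, Chen and Ing [9] select ARFIMA orders while estimating the memory parameter jointly, so no preliminary filtering error arises there.

In approximation theory, root-exponential rates at a branch point go back to Newman [11], with sharp asymptotics due to Stahl [13]. Song [12] obtains such rates, with unmatched constants, for forecasts of fractional noise. These results concern the error of a rational function. A Hannan–Rissanen regression minimizes the linearized error, which Baratchart, Chevillard and Qian [2] use to derive lower bounds. Closest to our constrained problem are the $\sqrt r$ laws of Borwein, Erdélyi and Kós [3] for the flatness near $1$ of degree-$r$ polynomials with bounded coefficients. To our knowledge, neither the exact exponent of the constrained linearized problem nor the limit of its minimizers was known.

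We observe $Y_1,\dots,Y_n$ from the causal, second-order stationary solution of
$$\Phi_0(B)(1-B)^{d_0}Y_t=\Theta_0(B)\varepsilon_t,$$
and we write $\psi=\Theta_0/\Phi_0$ and $X_t=\psi(B)\varepsilon_t$.

**Assumption 1.1.**

1. $|d_0|<1/2$.
2. The real polynomials $\Phi_0,\Theta_0$ have degrees $p_0,q_0$, constant term $1$, and no zeros in $|z|\le1$.
3. The $\varepsilon_t$ are independent and centered, with common variance $\sigma_\varepsilon^2>0$, and $\sup_t\mathbb E|\varepsilon_t|^k<\infty$ for every $k$.

Let $H^2$ be the Hardy space of power series $F=\sum F_jz^j$ with real coefficients and $\|F\|^2=\sum F_j^2=\int|F|^2<\infty$. An integral without limits is an average over the unit circle. Put $\|F\|_1=\sum|F_j|$, and let $\Pi_{\le s}$ and $\Pi_{>s}$ retain the indicated powers of $z$. We use inner–outer factorization and the theorems of Szegő and Paley–Wiener as in [8].

Section 2 defines the regression and states the results, and Section 3 gives examples. Section 4 contains the approximation lemmas. The theorems are proved in Section 5.

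## 2. The filtered regression and main results

### 2.1 Preliminary filtering

Let $\widetilde d$ estimate $d_0$, and put $\delta=\widetilde d-d_0$. With $(1-z)^d=\sum b_j(d)z^j$, the computable filtered series is
$$\widetilde X_t=\sum_{j=0}^{t-1}b_j(\widetilde d)Y_{t-j}.$$
Let $h=h_n$ be the pilot order and $M=M_n$ the largest candidate order.

**Assumption 2.1.** For some $\alpha\in[1/2,1)$ and $(1-\alpha)/3<\beta<1-\alpha$,
$$\delta^2=n^{-\alpha+o_p(1)},\qquad h=n^{\beta+o(1)},\qquad M=n^{o(1)}.$$

For Gaussian data and the GPH estimator with bandwidth $m=\lfloor n^\alpha\rfloor$, $\alpha<4/5$, the variable $\sqrt m\,\delta$ converges in law to $N(0,\pi^2/24)$ [10, Theorem 2]. The first condition then holds. For example, $m=\lfloor n^{0.65}\rfloor$ and $h=\lfloor n^{1/4}\rfloor$ satisfy both Assumption 2.1 and the pilot conditions of [4].

### 2.2 The regression and its candidate limits

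Let $\mathcal I_n=\{t_N,\dots,n\}$, where $t_N>h+M$ and $N=|\mathcal I_n|\asymp n$. Write $\langle u,v\rangle_N=N^{-1}\sum_{t\in\mathcal I_n}u_tv_t$, with norm $\|\cdot\|_N$. The pilot polynomial $\widehat A$ minimizes $\|A(B)\widetilde X\|_N$ subject to $A(0)=1$ and $\deg A\le h$. Its residuals are $\widetilde e_t=\widehat A(B)\widetilde X_t$ for $t\ge t_N-M$.

In terms of polynomials, the coefficient ball of radius $K$ is
$$\mathcal K_{p,q}=\{(\Phi,\Theta):\ \deg\Phi\le p,\ \deg\Theta\le q,\ \Phi(0)=\Theta(0)=1,\ \|\Phi\|^2+\|\Theta\|^2\le K^2+2\}.$$
The fitted pair $(\widehat\Phi,\widehat\Theta)$ is any measurable minimizer in
$$\widehat\sigma_n^2(p,q)=\min_{\mathcal K_{p,q}}\big\|\Phi(B)\widetilde X-(\Theta(B)-1)\widetilde e\big\|_N^2 .$$
The selected order $(\widehat p,\widehat q)$ minimizes $\log\widehat\sigma_n^2(p,q)+(p+q)\pi_n$ over $0\le p,q\le M$.

The orders enter our results through
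$$V(p,q)=\int_0^\infty\frac{du}{\sqrt{(1+u^2/p)(1+u^2/q)}}=\frac{\pi}{2\operatorname{AGM}(p^{-1/2},q^{-1/2})},$$
where the second equality is Gauss's formula for the arithmetic–geometric mean. The function $V$ is increasing in each variable and homogeneous of degree $1/2$. Moreover,
$$\tfrac\pi2\sqrt{p\wedge q}\le V(p,q)\le\tfrac\pi2(pq)^{1/4},\qquad \log(p\vee q)=o(V(p,q))\quad\text{as }p\wedge q\to\infty. \tag{2.1}$$
The upper bound follows from $(1+u^2/p)(1+u^2/q)\ge(1+u^2/\sqrt{pq})^2$. For the last relation, integrate over $\sqrt p\le u\le\sqrt q$ to get $V\ge\frac14\sqrt p\log(q/p)$ when $p\le q$.

For $|d|<1/2$ and $0\le\mu\le1$, put $\psi_d=(1-z)^d\psi$. Define the number $g_{d,\mu}$ and the outer function $O_{d,\mu}$ by
$$g_{d,\mu}=\exp\int\log(1+\mu|\psi_d|^{-2}),\qquad |O_{d,\mu}|^2=\frac{g_{d,\mu}}{1+\mu|\psi_d|^{-2}},\qquad O_{d,\mu}(0)=1 .$$
The function $O_\mu:=O_{0,\mu}$ is rational, and $O_0=1$. Put
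$$\|F\|_*^2=\|F\|^2+\|F/\psi\|^2,\qquad \lambda_K=\log\frac{K^2+2}{g_{0,1}} .$$
In Theorems 2.2 and 2.3 we require, as in [4], that $K^2+2>\|\Phi_0\|^2+\|\Theta_0\|^2$. Since $g_{0,1}=\exp\int\log(|\Phi_0|^2+|\Theta_0|^2)$, Jensen's inequality then gives $\lambda_K>0$.

### 2.3 Main theorems

The first theorem identifies the common factor. It includes unconstrained least squares, $K=\infty$.

**Theorem 2.2.** *Suppose Assumptions 1.1 and 2.1 hold. Let $p,q\le M$ be deterministic orders with $p\wedge q\to\infty$, and suppose that*
$$\lambda_*=\lim_{n\to\infty}\Big\{\frac{(1-\alpha-\beta)\log n}{4V(p,q)}\Big\}^2$$
*exists in $[0,\infty]$. Put $\lambda=\lambda_*\wedge\lambda_K$.*

*If $\lambda<\infty$, let $\mu$ be the least number in $[0,1]$ with $e^\lambda\|O_\mu\|_*^2\le K^2+2$. Then, in probability,*
$$\|\widehat\Theta-E_\lambda O_\mu\|+\|\widehat\Phi-E_\lambda O_\mu/\psi\|\longrightarrow0 . \tag{2.2}$$
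*If $\lambda=\infty$, then $\|\widehat\Theta\|\to\infty$ in probability. If $\widetilde d$ is replaced by $d_0$, then (2.2) holds with $\lambda=0$ and the corresponding $\mu$.*

The limiting common factor is therefore $E_\lambda O_\mu/\Theta_0$, and its singular part is due entirely to the estimation of $d_0$. The same limit describes the output of the selector for penalties below the consistency window of [4].

**Theorem 2.3.** *Suppose Assumptions 1.1 and 2.1 hold, $K<\infty$, and $\pi_n=n^{-\kappa+o(1)}$. The following limits hold in probability.*

1. *If $\alpha<\kappa<1-\beta$ and $M/\log^2n\to\infty$, then the selected pair satisfies (2.2) with $\lambda=\lambda_K$ and $\mu=1$, and*
$$\frac{\widehat p}{\log^2n},\ \frac{\widehat q}{\log^2n}\longrightarrow\frac{(\kappa-\alpha)^2}{4\pi^2\lambda_K}.$$
2. *If $\kappa>1-\beta$, $M\to\infty$, and $M/\log^2n$ has a finite limit, then $\widehat p/M\to1$ and $\widehat q/M\to1$. The selected pair has the limit given by Theorem 2.2 for $p=q=M$.*

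Part 2 includes BIC-scale penalties.

The last theorem concerns a fixed filtering error $d$. The filtered series is then $\psi_d(B)\varepsilon_t$, and the population regression on its lags and the lagged innovations has residual variance $\sigma_\varepsilon^2(1+\mathcal E_{p,q})$, where
$$\mathcal E_{p,q}=\min_{\mathcal K_{p,q}}\|\Phi\psi_d-\Theta\|^2 .$$

**Theorem 2.4.** *Suppose Assumption 1.1 holds. Fix $0<|d|<1/2$ and $K<\infty$, and put $\lambda=\log\{(K^2+2)/g_{d,1}\}$. If $\lambda<0$, then $\inf_{p,q}\mathcal E_{p,q}>0$. If $\lambda>0$ and $p\wedge q\to\infty$, with no restriction on $p/q$, then*
$$\log\mathcal E_{p,q}\sim-\frac{2\pi\sqrt\lambda}{\operatorname{AGM}(p^{-1/2},q^{-1/2})},$$
*and the minimizing pairs converge in $H^2\times H^2$ to $(E_\lambda O_{d,1}/\psi_d,\ E_\lambda O_{d,1})$.*

## 3. Examples

Take $p=q\to\infty$ with $p/\log^2n\to c$, and put $\tau=(1-\alpha-\beta)^2/(4\pi^2)$. Then $\lambda_*=\tau/c$. Let $K<\infty$ be large enough that
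$$\lambda_K^0=\log\frac{K^2+2}{1+\|1/\psi\|^2}$$
is positive. Theorem 2.2 gives four regimes.

| Range of $c$ | Limit of $\widehat\Theta$ | Position of the limiting pair |
|---|---|---|
| $0\le c\le\tau/\lambda_K$ | $E_{\lambda_K}O_1$ | boundary of the ball |
| $\tau/\lambda_K<c\le\tau/\lambda_K^0$ | $E_{\tau/c}O_\mu$ with $\mu<1$ | boundary of the ball |
| $\tau/\lambda_K^0<c<\infty$ | $E_{\tau/c}$ | interior |
| $c=\infty$ | $1$ | interior |

In the third row the limiting moving-average coefficients are $L_j^{(-1)}(\tau/c)$, whatever the true ARMA model is. In every row $\widehat\Theta/\widehat\Phi\to\psi$ in probability, locally uniformly in the open disc.

For Gaussian fractional noise, $\psi=O_\mu=1$ and $\lambda_K=\log(1+K^2/2)$. Use the bandwidth $\lfloor n^{0.65}\rfloor$, the bound $M=\lfloor1.25\log n\rfloor$ and the penalty $3\log n/n$ of [4], with $h=\lfloor n^{1/4}\rfloor$. By Theorem 2.3, the first autoregressive coefficient of the selected model converges to $\log(1+K^2/2)$, a number determined by the radius alone.

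These statements are asymptotic. The constant $\tau$ is small, and we make no claim about moderate samples. The logarithmic pilot order used in the simulations of [4] lies outside Assumption 2.1.

## 4. Approximation theory

Sections 4.1 and 4.2 are deterministic. They identify the limits of polynomials that nearly annihilate a branch point. Sections 4.3 and 4.4 control the sampling errors.

### 4.1 Band-limited functions and the factor $E_\lambda$

Put $\zeta=(1+z)/(1-z)$. By the Paley–Wiener theorem, the relation
$$\frac{\sqrt2\,C(z)}{1+\zeta}=\int_0^\infty e^{-\zeta x}\check C(x)\,dx \tag{4.1}$$
defines a unitary map from $H^2$ onto $L^2(0,\infty)$. Since $E_\lambda=e^{\lambda/2}e^{-\lambda\zeta/2}$, it carries $E_\lambda H^2$ onto $L^2(\lambda/2,\infty)$. In particular,
$$\bigcap_{\lambda'<\lambda}E_{\lambda'}H^2=E_\lambda H^2,\qquad\bigcap_{\lambda>0}E_\lambda H^2=\{0\}. \tag{4.2}$$

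**Lemma 4.1.** *Let $b>0$ and $\lambda=b^2/4$.*

1. *Suppose $C\in H^2$ satisfies $\sum_{t\ge0}C_t\phi(\sqrt t)=0$ for every even $\phi$ with Fourier transform in $C_c^\infty(-b,b)$. Then $C\in E_\lambda H^2$.*
2. *Suppose $\phi$ is even and entire, $|\phi(v)|=O(e^{b|\operatorname{Im}v|})$, and $G=\sum_{t\ge0}\phi(\sqrt t)z^t\in H^2$. Then $G\perp E_\lambda H^2$.*

*Proof.* For part 1, fix $0<b'<b$. For $0<x<1$ write
$$e^{-xv^2}=(4\pi x)^{-1/2}\int_{\mathbb R}e^{-\xi^2/(4x)}e^{i\xi v}\,d\xi .$$
Insert an even smooth cutoff that equals $1$ on $[-b',b']$ and is supported in $(-b,b)$. This gives an admissible $\phi$. Two integrations by parts bound the remainder by $O\{x^{-3}e^{-b'^2/(4x)}(1+v^2)^{-1}\}$. Hence $|C(e^{-x})|=O(x^{-3}e^{-b'^2/(4x)})$.

Let $F(\zeta)$ be the function in (4.1). Since $\zeta\sim2/x$ at $z=e^{-x}$, we have $\limsup_{\zeta\to+\infty}\zeta^{-1}\log|F(\zeta)|\le-\lambda/2$. For $0<c<\lambda/2$, the function $e^{c\zeta}F(\zeta+1)$ has exponential type in the right half-plane and is bounded on the imaginary and positive real axes. By Phragmén–Lindelöf in each quadrant, it is bounded. Thus $\check C$ vanishes on $(0,c)$, which proves part 1.

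For part 2, write $\phi(\sqrt t)=\sum_ja_jt^j$. Cauchy's estimate gives $|a_j|=O\{(eb/2j)^{2j}\}$. With $y=1/(1-z)=(1+\zeta)/2$, we have $z\partial_z=y(y-1)\partial_y$, and therefore
$$G=\sum_ja_j\{y(y-1)\partial_y\}^jy .$$
The $j$th polynomial here is divisible by $y$. It is majorized coefficientwise by $\{(1+y)^2\partial_y\}^j(1+y)=j!(1+y)^{j+1}$. Stirling's formula gives $j!|a_j|=O(j\lambda^j/j!)$. So $G/(1+\zeta)$ is an entire function of $\zeta$ of exponential type at most $\lambda/2$. It is square integrable on the imaginary axis, and the Paley–Wiener theorem shows that $\check G$ is supported in $[0,\lambda/2]$. ∎

### 4.2 Polynomials that nearly annihilate a branch point

We use Zolotarev's elliptic substitution; see [1]. For real $0<r<s$, let
$$w(v)=r\operatorname{sn}^2(v/\sqrt r),\qquad\text{with modulus }\sqrt{r/s}.$$
This function is even and has a least real period $2U$. It maps the rectangle $0<\operatorname{Re}v<U$, $0<\operatorname{Im}v<V(r,s)$ conformally onto the upper half-plane. The lower side goes to $[0,r]$ and the upper side to $[s,\infty]$. By reflection, the even $2U$-periodic analytic functions on $|\operatorname{Im}v|<V(r,s)$ are exactly the functions $f\circ w$ with $f$ analytic on $\mathbb C\setminus[s,\infty)$. Also,
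$$w'^2=4w(1-w/r)(1-w/s). \tag{4.3}$$
Hence the inverse $v:[0,r]\to[0,U]$ satisfies $v(t)\ge\sqrt t$, and $v(t)\to\sqrt t$ for fixed $t$ as $r\to\infty$.

In the next two lemmas, $r\le s$ are integer sequences with $r\to\infty$, $V=V(r,s)$, and $b>0$ is fixed.

**Lemma 4.2.** *Let $C_n=\sum_{t=0}^rc_{n,t}z^t$ converge weakly to $C$ in $H^2$, and put $F_n(x)=\sum_tc_{n,t}/(x-t)$. Suppose that, for a fixed $|\theta|<1/2$,*
$$\sup_{k\in\mathbb Z,\ k>s}|F_n(k+\theta)|=O(e^{-bV}).$$
*Then $C\in E_{b^2/4}H^2$.*

*Proof.* Let $\phi$ be as in Lemma 4.1(1), with spectrum in $[-b',b']$, $b'<b$. Choose $\eta>0$ with $b'\sqrt{1+\eta}<b$, and put $s'=(1+\eta)s$.

We first extend the bound from the lattice to all real $x\ge s'$. Let $m=\lceil bV\rceil=O(\sqrt s)$. Interpolate $F_n$ at the points $x_j=x_0+j$, $|j|\le m$, where $x_0\in\mathbb Z+\theta$ and $|x-x_0|\le1/2$. Unless $x=x_0$, the $j$th Lagrange basis polynomial at $x$ is bounded in modulus by
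$$\frac{|x-x_0|}{|x-x_j|}\,\frac{m!^2}{(m+j)!\,(m-j)!}\le1 .$$
The interpolation remainder for $1/(x-t)$ equals $(x-t)^{-1}\prod_j(x-x_j)/(t-x_j)$. For $t\le r$, each factor of the product is $O(s^{-1/2})$, so the remainder is eventually at most $e^{-m}$. As $\|C_n\|_1=O(\sqrt s)$, we obtain
$$\sup_{x\ge s'}|F_n(x)|=O(\sqrt s\,e^{-bV}). \tag{4.4}$$

Now use the substitution for $(r,s')$, noting that $V(r,s')\le\sqrt{1+\eta}\,V$. By Poisson summation, $\sum_j\phi(v+2jU)$ is an even trigonometric polynomial with frequencies in $[-b',b']$, and the sum of the moduli of its coefficients is $O(1)$. It therefore equals $f_n(w(v))$, where $f_n$ is analytic on $\mathbb C\setminus[s',\infty)$ and is uniformly $O(e^{b'\sqrt{1+\eta}V})$ there.

Put $\chi_n(x)=16(1+\sqrt{1-x/s'})^{-4}$. This function is analytic on the same domain, with $|\chi_n(x)|\le16(1+|1-x/s'|)^{-2}$. Integrate $\chi_nf_nF_n$ along both sides of the cut. The residue theorem, (4.4) and (2.1) give
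$$\sum_{t\le r}c_{n,t}\chi_n(t)f_n(t)=O\big(s^{3/2}e^{-(b-b'\sqrt{1+\eta})V}\big)\longrightarrow0 .$$
Since $\sqrt t\le v(t)\le U$ and $\phi$ is a Schwartz function, $\chi_n(t)f_n(t)=O\{1/(1+t)\}$ uniformly for $0\le t\le r$. For fixed $t$ it tends to $\phi(\sqrt t)$. These sequences, extended by zero, thus converge in $\ell^2$. Hence $\sum_tC_t\phi(\sqrt t)=0$, and Lemma 4.1(1) applies. ∎

For the converse, put
$$\Lambda_d=\frac{1-(1-z)^d}{d}\quad(d\ne0),\qquad\Lambda=\Lambda_0=-\log(1-z).$$
For $j\ge1$, the $j$th coefficient of $\Lambda_d$ is $\ell_d(j)$, where $\ell_d(x)=\Gamma(x-d)/\{\Gamma(1-d)\Gamma(x+1)\}$.

**Lemma 4.3.** *Fix $|d|<1/2$, $0<b'<b$ and $C\in E_{b^2/4}H^2$. There are polynomials $C_n$ of degree at most $r$ such that*
$$\|C_n-C\|\to0,\qquad\|\Pi_{>s}(C_n\Lambda_d)\|=O(e^{-b'V}).$$

*Proof.* Assume $\|C\|=1$. Put $r'=\lfloor(1-\eta)r\rfloor$ and $V'=(1-\eta)V(r',s)$, with $\eta>0$ so small that eventually $bV'\ge b'V$. On polynomials $P$ of degree at most $r'$, define $TP=\Pi_{>s}(P\Lambda_d)$, and let $C_n$ minimize
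$$\|P-C\|^2+e^{2bV'}\|TP\|^2 .$$
Comparison with $P=0$ gives $\|TC_n\|\le e^{-bV'}$ and $\|C_n-C\|\le1$.

Let $G_n=\Pi_{\le r'}C-C_n$. The normal equation reads $G_n=T^*u$, where $u=e^{2bV'}TC_n$ and $\|u\|\le e^{bV'}$. It gives $\langle G_n,C_n\rangle\ge0$, and hence $\|G_n\|^2\le\langle G_n,C\rangle$. It remains to prove that $\langle G_n,C\rangle\to0$.

*Step 1: analytic continuation.* The coefficients of $G_n$ are the values at $t=0,\dots,r'$ of
$$f_n(x)=\sum_{k>s}u_k\ell_d(k-x).$$
Use the substitution for $(r',s)$. As a function of $x=w(v)$, the quantity $1-|\operatorname{Im}v|/V(r',s)$ is the harmonic measure of $[0,r']$ in the complement of $[0,r']\cup[s,\infty)$. By the maximum principle, it is at most the harmonic measure of the left ray in the complement of $(-\infty,(1-\eta)s]\cup[s,\infty)$. The latter depends only on $x/s$ and $\eta$, and its level curves are branches of confocal hyperbolas.

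It follows that, for some $c=c(\eta)>0$, the image of the strip $|\operatorname{Im}v|\le V'$ avoids the sector $|\arg(x-(1-c)s)|\le c$. On this image, Stirling's formula gives $\ell_d(k-x)=O(k^{-1-d})$ uniformly for $k>s$. Since $d>-1/2$, Cauchy–Schwarz shows that $\phi_n=f_n\circ w$ is analytic on the strip and eventually bounded there by $e^{bV'}$. With $m_n=\max(1,\sup_{\mathbb R}|\phi_n|)$, the three-lines theorem gives
$$|\phi_n(v)|\le m_ne^{b|\operatorname{Im}v|},\qquad|\operatorname{Im}v|\le V'. \tag{4.5}$$

*Step 2: $m_n$ is bounded.* This is an analogue of the Coppersmith–Rivlin inequality [5]. Suppose that $m_n\to\infty$ along a subsequence, with the maximum attained at $v_n\in\mathbb R$. By (4.5), a further subsequence of $\phi_n(v_n+\cdot)/m_n$ converges locally uniformly to an entire function $\phi$ of exponential type with $|\phi(0)|=1$.

On the real line, (4.3) gives $w'^2\ge2\eta\min(w,r'-w)$. Integrating from the two ends of $[0,U]$ yields
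$$|w'(v)|\ge\eta\operatorname{dist}(v,U\mathbb Z).$$
Fix a large $R$. Since $U\to\infty$, the interval $[v_n,v_n+R]$ eventually contains an interval of length $R/4$ on which $|w'|\ge\eta R/4$. Each piece of it of length $4/(\eta R)$ contains a point where $w$ is an integer. At such a point, $|\phi_n|\le\|G_n\|\le1$. Taking every other piece and passing to the limit, we find at least $\eta R^2/32-1$ distinct zeros of $\phi$ in $[0,R]$. Jensen's formula allows only $O(R)$ zeros, a contradiction.

*Step 3: conclusion.* By (4.5) and Step 2, every subsequence of $(\phi_n)$ has a further subsequence converging locally uniformly to an even entire $\phi$ with $|\phi(v)|=O(e^{b|\operatorname{Im}v|})$. Along it, $f_n(t)=\phi_n(v(t))\to\phi(\sqrt t)$. So the bounded sequence $G_n$ converges weakly to $\sum\phi(\sqrt t)z^t$, which is orthogonal to $C$ by Lemma 4.1(2). ∎

When $C(0)=1$, we divide by $C_n(0)$ and assume that $C_n(0)=1$.

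### 4.3 Concentration and fractional filtering

By scaling, take $\sigma_\varepsilon=1$. Write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if for every $\eta>0$ we have $|\xi|\le n^\eta\xi'$ with probability tending to one, simultaneously for all indices and polynomials involved. Put
$$a=n^{-\alpha/2},\qquad\nu=(h/N)^{1/2}.$$
Assumption 2.1 gives $M\prec1$, $|\delta|+\nu\prec a$, $a^2\le n^{-1/2}$ and, for some $c>0$,
$$h^{-1/4}+hn^{-1/2}+ah^{1/2}+\frac{n^{-1/2}+a/h}{\nu}\prec\rho:=n^{-c}. \tag{4.6}$$
Up to and including Lemma 5.1 we use no lower bound on $|\delta|$, so those results also hold for $\widetilde d=d_0$.

Let $\Lambda_{\le h}=\Pi_{\le h}\Lambda$ and $\Lambda_{>h}=\Pi_{>h}\Lambda$. Define
$$S_j=\langle\varepsilon,B^j\varepsilon\rangle_N,\qquad S(z)=\sum_{j=1}^hS_jz^j .$$
Independence gives $\mathbb ES_jS_l=N^{-1}\mathbf 1_{j=l}$ for $j,l\ge1$.

**Lemma 4.4.**

1. *For $0\le j,l\le2h$, $\langle B^j\varepsilon,B^l\varepsilon\rangle_N=\mathbf 1_{j=l}+O_\prec(n^{-1/2})$. For $1\le l\le2h$, $\langle\Lambda_{>h}(B)\varepsilon,B^l\varepsilon\rangle_N=l^{-1}\mathbf 1_{l>h}+O_\prec(n^{-1/2})$.*
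2. *If $\Phi_0F$ is a polynomial of degree at most $3h/2$, then $\|F(B)\varepsilon\|_N=\{1+O_\prec(\rho)\}\|F\|$.*
3. *If $\deg\Theta\le M$, then $\|\Theta S\|^2=\{1+O_\prec(\rho)\}\nu^2\|\Theta\|^2$.*

*Proof.* After centering, the first sum in part 1 is a martingale whose increments have bounded moments of every order. Burkholder's inequality and a union bound give the estimate. In the second sum, this handles the lags in $(h,2h]$, whose weights have bounded total. The lags above $2h$ together form another such martingale.

By part 1, the Gram matrix of the lags $0,\dots,2h$ differs from the identity by $O_\prec(hn^{-1/2})$ in operator norm. For $j>2h$, $|F_j|=O(\theta^{j-3h/2}\|F\|)$ with a fixed $\theta<1$. Also $\sum_{j>2h}\theta^{j-3h/2}\|B^j\varepsilon\|_N$ has exponentially small expectation. This proves part 2.

For part 3, expand $\mathbb E\prod_{i=1}^4S_{j_i}$ and regard each factor $\varepsilon_t\varepsilon_{t-j_i}$ as an edge between two times. A term vanishes unless every vertex has degree at least two. There are $O(N)$ connected configurations, and every other contributing configuration consists of two disjoint double edges. So the expectation equals the Gaussian pairing formula plus $O(N^{-3})$. Consequently
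$$\operatorname{Var}\sum_{j=1}^{h-l}S_jS_{j+l}=O(h/N^2+h^2/N^3)=O(\nu^4/h).$$
These sums are thus $\nu^2\{\mathbf 1_{l=0}+O_\prec(h^{-1/2})\}$ for $0\le l\le M$. They are the entries of the quadratic form $\|\Theta S\|^2$, and $M\prec1$. ∎

**Lemma 4.5.** *With the empirical norm extended over all $1\le t\le n$,*
$$\|\widetilde X-X+\delta\Lambda(B)X\|_N\prec n^{-1/2},\qquad\|\widetilde X-X\|_N\prec a. \tag{4.7}$$
*On the sample $\mathcal I_n$,*
$$\Big\{\sum_{j=1}^{h+M}\langle\varepsilon,B^j(\widetilde X-X)\rangle_N^2\Big\}^{1/2}\prec a\nu. \tag{4.8}$$

*Proof.* Put $X_t^+=\sum_{j<t}b_j(d_0)Y_{t-j}$. For $j\ge1$ the coefficients $b_j(d_0)$ are monotone and $O(j^{-1-d_0})$. Summation by parts therefore bounds $\sum_{j\ge t}b_j(d_0)e^{ij\omega}$ by $O(t^{-1-d_0}/|\omega|)$. This tail is also $O(t^{-d_0}+|\omega|^{d_0})$: sum it directly if $d_0\ge0$, and subtract the partial sum from $(1-e^{i\omega})^{d_0}$ if $d_0<0$.

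The spectral density of $Y$ is $O(|\omega|^{-2d_0})$. Using the first bound for $|\omega|>1/t$ and the second elsewhere gives
$$\mathbb E(X_t^+-X_t)^2=O(1/t). \tag{4.9}$$
Let $\mathbf L$ be the $n\times n$ lower triangular Toeplitz matrix of $\Lambda$. Then $\|\mathbf L\|_{\rm op}\le1+\log n$ and $\widetilde X=e^{-\delta\mathbf L}X^+$. Since $X$ has a bounded spectral density, $\Lambda(B)X_t-(\mathbf LX)_t$ has variance $O(1/t)$. Expanding the exponential and using $a^2\le n^{-1/2}$ proves (4.7).

For (4.8), write
$$\widetilde X-X=(X^+-X)+\sum_{k\ge1}\frac{(-\delta)^k}{k!}\mathbf L^kX^+ .$$
The inner products of $\varepsilon$ with $B^j(X^+-X)$ and $B^j\mathbf L^kX^+$ are martingale sums. By (4.9), their second moments are $O(n^{-2}\log n)$ and $O\{n^{-1}(1+\log n)^{2k}\}$, uniformly in $j$ and $k$. Apply Minkowski's inequality on the event $|\delta|\le an^\eta$, with $\eta$ small, and then Markov's inequality. ∎

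### 4.4 The pilot residuals

Put $W=\delta\Lambda_{\le h}-S$ and
$$e^\circ=(1+W-\delta\Lambda)(B)\varepsilon=\varepsilon-S(B)\varepsilon-\delta\Lambda_{>h}(B)\varepsilon .$$
Lemma 4.4 and $\|\Lambda_{>h}\|^2\le1/h$ give
$$|W_j|\prec a/j+n^{-1/2},\quad\|W\|\prec a,\quad\|W\|_1\prec a+hn^{-1/2},\quad\|e^\circ-\varepsilon\|_N\prec\nu+ah^{-1/2}. \tag{4.10}$$

**Lemma 4.6.** *Each of the following is $O_\prec(\rho\nu)$:*
$$\max_{0\le j\le M}\|B^j(\widetilde e-e^\circ)\|_N,\qquad\max_{h/2<j\le h}|\widehat A_j|,\qquad\max_{1\le j\le h+M}|\langle\widetilde e,B^j\widetilde X\rangle_N| .$$

*Proof.* Let $A^\circ=\Pi_{\le h}\{(1+W)/\psi\}$. The coefficients of $1/\psi$ decay geometrically. By (4.10) and (4.6), the $j$th coefficient of $(1+W)/\psi$ is therefore $O_\prec(\rho\nu\,\theta^{(j-h)_+})$ for $j>h/2$, with a fixed $\theta<1$. Also $\|A^\circ\|_1\prec1$.

By (4.7), $A^\circ(B)\widetilde X$ is then within $O_\prec(\rho\nu)$ of $\{(1+W)(1-\delta\Lambda)\}(B)\varepsilon$. The latter differs from $e^\circ$ by $\delta(W\Lambda)(B)\varepsilon$, whose norm is $O_\prec(a\|W\|_1)=O_\prec(\rho\nu)$. Thus
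$$\|A^\circ(B)\widetilde X-e^\circ\|_N\prec\rho\nu. \tag{4.11}$$

Let $P$ be a polynomial with $P(0)=0$ and $\deg P\le h+M$. Lemma 4.4(2) and (4.7) give
$$\|P(B)\widetilde X\|_N=\|P\psi\|+O_\prec(\rho\|P\|), \tag{4.12}$$
and $\|P\psi\|\asymp\|P\|$. We claim that
$$\langle e^\circ,P(B)\widetilde X\rangle_N\prec\rho\nu\|P\|. \tag{4.13}$$
Take $\|P\|=1$. By Lemma 4.4(1), and because the two terms $S_l$ cancel for $l\le h$,
$$\langle e^\circ,B^l\varepsilon\rangle_N\prec
\begin{cases}h/n+an^{-1/2}\prec\rho n^{-1/2},&1\le l\le h,\\ n^{-1/2}+a/h\prec\rho\nu,&h<l\le2h.\end{cases}$$
The moduli of the coefficients of $P\psi$ sum to $O(\sqrt h)$ over the first range and to $O_\prec(1)$ over the second. The remaining coefficients are exponentially small. Hence $\langle e^\circ,P(B)X\rangle_N\prec\rho\nu$. By (4.7), (4.8) and (4.10),
$$\langle e^\circ,P(B)(\widetilde X-X)\rangle_N\prec a\nu+(\nu+ah^{-1/2})ah^{1/2}\prec\rho\nu .$$
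This proves (4.13).

Now take $P=A^\circ-\widehat A$. The pilot normal equations give
$$\|P(B)\widetilde X\|_N^2=\langle A^\circ(B)\widetilde X,P(B)\widetilde X\rangle_N,$$
so (4.11)–(4.13) imply $\|\widehat A-A^\circ\|\prec\rho\nu$. This gives the second assertion. The proofs of (4.11), and of (4.12) for degree at most $h$, apply unchanged on the range $t_N-M\le t\le n$. This gives the first assertion. The third follows from the first and (4.13). ∎

## 5. Proof of the main theorems

### 5.1 Uniform approximation of the regression loss

Define
$$\mathcal D_n(\Phi,\Theta)=\|\Phi(B)\widetilde X-(\Theta(B)-1)\widetilde e\|_N^2-\|\widetilde e\|_N^2 .$$
By Lemma 4.6 and (4.10), $\|\widetilde e\|_N\to1$ in probability. The next lemma approximates $\mathcal D_n$ with a small relative error, which is what is needed to locate its minimizers.

**Lemma 5.1.** *Uniformly over all polynomials $\Phi,\Theta$ of degree at most $M$ with constant term $1$,*
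$$\begin{aligned}\mathcal D_n(\Phi,\Theta)&=\{1+o_p(1)\}\big\{\|\Phi\psi-\Theta(1+\delta\Lambda)\|^2+\nu^2\|\Theta\|^2\big\}\\&=\{1+o_p(1)\}\big\{\|\Phi\psi(1-\delta\Lambda)-\Theta\|^2+\nu^2\|\Theta\|^2\big\}.\end{aligned} \tag{5.1}$$

*Proof.* Put
$$R=\Phi\psi-\Theta,\qquad G=R-\Theta W,\qquad\Xi=\|G\|+\nu\|\Theta\| .$$
Since $\Phi_0R$ is a polynomial of degree at most $M+p_0+q_0$, we have $\|R\|_1\prec\|R\|$. Likewise $\|\Theta\|_1\prec\|\Theta\|$ and $\|\Phi\|_1\prec\|R\|+\|\Theta\|$. By (4.10), $\|R\|\prec\|G\|+a\|\Theta\|$. Therefore
$$a\|R\|_1+\rho\nu(\|\Phi\|_1+\|\Theta\|_1)\prec\rho\Xi. \tag{5.2}$$

*Step 1: reduction to coefficient norms.* Let $D=\Phi(B)\widetilde X-\Theta(B)\widetilde e$, so that $\mathcal D_n=\|D\|_N^2+2\langle\widetilde e,D\rangle_N$. By (4.7), Lemma 4.6 and (5.2), $D$ is within $O_\prec(\rho\Xi)$ of
$$\{\Phi\psi(1-\delta\Lambda)-\Theta(1+W-\delta\Lambda)\}(B)\varepsilon=(G-\delta R\Lambda)(B)\varepsilon .$$
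Writing $R\Lambda=(\Phi_0R)(\Lambda/\Phi_0)$ shows that $\|\delta(R\Lambda)(B)\varepsilon\|_N\prec a\|R\|_1$. Lemma 4.4(2) now gives $\|D\|_N=\|G\|+O_\prec(\rho\Xi)$.

Next, $D=(\Phi-\Theta\widehat A)(B)\widetilde X$ has no lag-zero term, and $\widetilde e$ is orthogonal to the lags $1,\dots,h$. The remaining lags involve only the $\widehat A_j$ with $j>h-M$. Lemma 4.6 gives $\langle\widetilde e,D\rangle_N\prec\rho^2\nu^2\|\Theta\|$. As $\|\Theta\|\ge1$,
$$\mathcal D_n=\|G\|^2+O_\prec(\rho\Xi^2).$$

*Step 2: the ridge term.* Write $G=J+\Theta S$, where $J=R-\delta\Theta\Lambda_{\le h}$. The function $J$ lies in the deterministic space spanned by $z^j\psi$, $z^j$ and $z^j\Lambda_{\le h}$ for $0\le j\le M$. The projection of each $z^kS$ on this space has expected squared norm at most $3(M+1)/N$. Hence $\langle J,\Theta S\rangle\prec n^{-1/2}\|J\|\,\|\Theta\|$. With Lemma 4.4(3), this gives
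$$\|G\|^2=\{1+O_\prec(\rho)\}(\|J\|^2+\nu^2\|\Theta\|^2).$$
In particular, $\Xi^2\asymp\|J\|^2+\nu^2\|\Theta\|^2$ with probability tending to one.

*Step 3: removal of the truncation.* The polynomial $\Theta-\Theta(1)$ is divisible by $1-z$, and $\|(1-z)\Lambda_{>h}\|=O(1/h)$. Thus
$$\|\Theta\Lambda_{>h}\|\prec|\Theta(1)|h^{-1/2}+\|\Theta\|/h .$$
For $\sqrt h<j\le2\sqrt h$, we have $J_j=R_j-\delta\Theta(1)/j+O_\prec(a\|\Theta\|/h)$, and $R_j=O(e^{-c\sqrt h}\|R\|)$. Summing squares over these $j$ gives
$$|\delta\Theta(1)|h^{-1/4}\prec\Xi+a\|\Theta\|h^{-3/4}.$$
Hence $\|\delta\Theta\Lambda_{>h}\|\prec h^{-1/4}\Xi+a\|\Theta\|/h\prec\rho\Xi$, which proves the first line of (5.1). The functions inside the first norms of the two lines differ by $\delta R\Lambda$, which has norm $O_\prec(\rho\Xi)$ by (5.2). ∎

### 5.2 The limit problem

For $\lambda\ge0$, let
$$\mathcal A_\lambda=\{\Theta\in E_\lambda H^2:\ \Theta(0)=1,\ \|\Theta\|_*^2\le K^2+2\}.$$

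**Lemma 5.2.** *If $\Theta\in E_\lambda H^2$ and $\Theta(0)=1$, then*
$$\int(1+\mu|\psi_d|^{-2})|\Theta|^2\ge e^\lambda g_{d,\mu}, \tag{5.3}$$
*with equality exactly when $\Theta=E_\lambda O_{d,\mu}$. Consequently:*

1. *for $K<\infty$, $\mathcal A_{\lambda_K}=\{E_{\lambda_K}O_1\}$, and $\mathcal A_\lambda$ is empty for $\lambda>\lambda_K$;*
2. *for finite $\lambda\le\lambda_K$, the unique element of least norm in $\mathcal A_\lambda$ is $E_\lambda O_\mu$, with $\mu$ as in Theorem 2.2.*

*Proof.* The left side of (5.3) equals $e^\lambda g_{d,\mu}\int|\Theta/(E_\lambda O_{d,\mu})|^2$. If it is finite, the quotient lies in $H^2$, because $O_{d,\mu}$ is outer. The quotient equals $1$ at the origin, which proves (5.3) and its equality case. Taking $d=0$ and $\mu=1$ gives part 1, and also part 2 for $\lambda=\lambda_K$.

Let $\lambda<\lambda_K$. By continuity, $\mu<1$, and either $\mu=0$ or $\|E_\lambda O_\mu\|_*^2=K^2+2$. For $d=0$, the left side of (5.3) is $(1-\mu)\|\Theta\|^2+\mu\|\Theta\|_*^2$. On $\mathcal A_\lambda$, the second term is at most its value at $E_\lambda O_\mu$. Part 2 follows. ∎

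### 5.3 Proof of Theorem 2.2

By the subsequence criterion for convergence in probability, we may assume that Assumption 2.1, (5.1) and $\|\widetilde e\|_N\to1$ hold almost surely. We argue on one such sample path. Put $V=V(p,q)$. Changing $p$ and $q$ by bounded amounts multiplies $V$ by $1+o(1)$. The proof rests on two claims.

**Claim A.** *Let $0<\lambda'<\lambda''$, and let $\Theta\in E_{\lambda''}H^2$ satisfy $\Theta(0)=1$ and $\|\Theta\|_*^2<K^2+2$. Then*
$$\min_{\mathcal K_{p,q}}\mathcal D_n\le O\big(\delta^2e^{-4\sqrt{\lambda'}V}\big)+\{1+o(1)\}\nu^2\|\Theta\|^2 .$$

Apply Lemma 4.3 to $C=\Theta/\Theta_0$, with $d=0$, $r=(p\wedge q)-p_0-q_0$, $s=(p\vee q)-p_0-q_0$ and $2\sqrt{\lambda'}<b'<b=2\sqrt{\lambda''}$. Define
$$(\Phi_n,\Theta_n)=\begin{cases}\big(\Phi_0\{C_n+\delta\Pi_{\le s}(C_n\Lambda)\},\ \Theta_0C_n\big),&q\le p,\\ \big(\Phi_0C_n,\ \Theta_0\{C_n-\delta\Pi_{\le s}(C_n\Lambda)\}\big),&p<q.\end{cases}$$
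Since $\|\delta C_n\Lambda\|=O(|\delta|\sqrt M)\to0$, these pairs converge to $(\Theta/\psi,\Theta)$ and eventually lie in $\mathcal K_{p,q}$. Use the first line of (5.1) if $q\le p$ and the second otherwise. In either case the function in the first norm is $-\delta\Theta_0\Pi_{>s}(C_n\Lambda)$. This proves Claim A.

**Claim B.** *Let $(\Phi_n,\Theta_n)\in\mathcal K_{p,q}$, with $\Theta_n\to\Theta$ weakly and $\mathcal D_n(\Phi_n,\Theta_n)\to0$. Then $\|\Phi_n-\Theta_n/\psi\|\to0$ and $\Theta\in\mathcal A_0$. If also $\mathcal D_n(\Phi_n,\Theta_n)\le\delta^2e^{-(4\sqrt\lambda-o(1))V}$ for some $\lambda>0$, then $\Theta\in\mathcal A_\lambda$.*

The first statement follows from (5.1), $\|\delta\Theta_n\Lambda\|\to0$ and weak lower semicontinuity of the norm. For the second, put $r=(p\wedge q)+p_0+q_0$ and $s=(p\vee q)+p_0+q_0$. Along a subsequence, either $q\le p$ throughout or $p<q$ throughout. Take $C_n=\Theta_n\Phi_0$ in the first case and $C_n=\Phi_n\Theta_0$ in the second. In both cases $C_n\to\Theta\Phi_0$ weakly.

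Multiply the function in the corresponding line of (5.1) by $\Phi_0$ and apply $\Pi_{>s}$. This gives
$$\|\Pi_{>s}(C_n\Lambda)\|\le e^{-(2\sqrt\lambda-o(1))V}.$$
The coefficients on the left are the numbers $F_n(k)$ of Lemma 4.2. That lemma and (4.2) give $\Theta\Phi_0\in E_\lambda H^2$, which proves Claim B.

We now prove the theorem for any pairs whose loss is $\{1+o(1)\}\min_{\mathcal K_{p,q}}\mathcal D_n$. By Assumption 2.1,
$$\frac{\log(\delta^2/\nu^2)}{4V}\longrightarrow\sqrt{\lambda_*}. \tag{5.4}$$

*Case 1: $\lambda=\lambda_*<\lambda_K$.* For small $\eta>0$, and for $\lambda''>\lambda$ close enough to $\lambda$, the function $E_{\lambda''}\{(1-\eta)O_\mu+\eta O_1\}$ satisfies the hypothesis of Claim A. For $\lambda'\in(\lambda,\lambda'')$, the first term in Claim A is $o(\nu^2)$ by (5.4). Letting $\lambda''\downarrow\lambda$ and then $\eta\downarrow0$, and using (5.1), we get
$$\limsup\|\widehat\Theta\|^2\le\limsup\nu^{-2}\mathcal D_n(\widehat\Phi,\widehat\Theta)\le\|E_\lambda O_\mu\|^2 .$$
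By (5.4) and Claim B, every weak limit point of $\widehat\Theta$ lies in $\mathcal A_\lambda$. By Lemma 5.2, it equals $E_\lambda O_\mu$. The norms therefore converge, so the convergence is strong, and Claim B gives the limit of $\widehat\Phi$.

If $\widetilde d=d_0$, the first term in Claim A vanishes. The same argument then applies with $\lambda=0$, using only the first statement of Claim B.

*Case 2: $\lambda=\lambda_K\le\lambda_*$.* For $0<\lambda'<\lambda''<\lambda_K$, apply Claim A to $E_{\lambda''}O_1$. By (5.4), $\mathcal D_n(\widehat\Phi,\widehat\Theta)=O(\delta^2e^{-4\sqrt{\lambda'}V})$. By Claim B, every weak limit point of $\widehat\Theta$ lies in $\mathcal A_{\lambda'}$ for all $\lambda'<\lambda_K$.

If $K=\infty$, no such point exists by (4.2), so $\|\widehat\Theta\|\to\infty$. If $K<\infty$, the limit point is $E_{\lambda_K}O_1$. The limiting pair then lies on the boundary of the ball, so the convergence is strong. ∎

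In both cases, when $0<\lambda<\infty$, the proof also shows that
$$\mathcal D_n(\widehat\Phi,\widehat\Theta)\le\delta^2e^{-(4\sqrt\lambda-o(1))V}. \tag{5.5}$$

### 5.4 Proof of Theorem 2.3

We again argue on a sample path. Let $\mathcal D_n^{\rm sel}$ be the loss of the selected pair. By (5.1), it is eventually positive.

In part 1, put $\lambda=\lambda_K$ and $k=(\kappa-\alpha)^2\log^2n/(4\pi^2\lambda)$. Then $\pi_n=\delta^2e^{-(4\sqrt\lambda+o(1))V(k,k)}$ and $\nu^2=o(\pi_n)$. By Claim A, the minimal loss at $p=q=\lceil(1+\eta)k\rceil$ is $o(\pi_n)$ for every $\eta>0$. Comparison with these candidates gives
$$\log\big(1+\mathcal D_n^{\rm sel}/\|\widetilde e\|_N^2\big)+(\widehat p+\widehat q)\pi_n\le\{2+o(1)\}k\pi_n .$$

In part 2, put $k=M$, and let $\lambda>0$ be given by Theorem 2.2 for $p=q=M$. Comparison with that candidate gives $\mathcal D_n^{\rm sel}\le\min_{\mathcal K_{M,M}}\mathcal D_n+O(M\pi_n)$. Here $M\pi_n=o(\nu^2)$, while the minimum is at least $\{1-o(1)\}\nu^2$. So Section 5.3 applies to the selected pair, and yields its limit and (5.5).

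In both parts we now have
$$\widehat p+\widehat q\le\{2+o(1)\}k,\qquad\mathcal D_n^{\rm sel}\le\delta^2e^{-(4\sqrt\lambda-o(1))V(k,k)} .$$
Take a subsequence along which $(\widehat p,\widehat q)/k\to(x,y)$ and the selected moving-average polynomial converges weakly to $\Theta$. Then $x+y\le2$, so $xy\le1$.

For $x'>x$ and $y'>y$, apply Claim B at the orders $(\lfloor x'k\rfloor,\lfloor y'k\rfloor)$. By (2.1), their value of $V$ is at most $(x'y')^{1/4}V(k,k)$. Hence
$$\Theta\in\mathcal A_{\lambda/\sqrt{x'y'}}. \tag{5.6}$$
By (4.2), $\Theta\in\mathcal A_\lambda$. In part 1 this forces $\Theta=E_{\lambda_K}O_1$, with strong convergence as in Case 2.

In both parts, $\Theta/E_\lambda$ is outer, so $\Theta\notin E_{\lambda'}H^2$ for $\lambda'>\lambda$. Thus (5.6) forces $xy\ge1$. Together with $x+y\le2$, this gives $x=y=1$. ∎

### 5.5 Proof of Theorem 2.4

Suppose $\mathcal E_{p,q}\to0$ along a sequence. Every weak limit point of the minimizers $(\Phi_n,\Theta_n)$ then satisfies
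$$\Theta=\Phi\psi_d,\qquad\Theta(0)=1,\qquad\int(1+|\psi_d|^{-2})|\Theta|^2\le K^2+2. \tag{5.7}$$
By (5.3), this requires $K^2+2\ge g_{d,1}$, which proves the first assertion. Now let $\lambda>0$ and $V=V(p,q)$. By passing to subsequences, we may treat $p\le q$ and $q<p$ separately.

*Upper bound.* Fix $0<\lambda'<\lambda''<\lambda$, and suppose $p\le q$. The weight $|(1-z)\Phi_0|^2(1+|\psi_d|^2)$ has geometric mean $g_{d,1}$. By Szegő's theorem, there is a real polynomial $P$ with $P(0)=1$ such that $C=E_{\lambda''}P$ satisfies
$$\|(1-z)\Phi_0C\|^2+\|(1-z)^{1+d}\Theta_0C\|^2<K^2+2 .$$
Apply Lemma 4.3 with $r$ and $s$ equal to $p\wedge q$ and $p\vee q$, each reduced by $p_0+q_0+1$. Put
$$\Phi=(1-z)\Phi_0C_n,\qquad\Theta=(1-z)\Theta_0\,\Pi_{\le s}\{C_n(1-z)^d\}.$$
Then $\Phi\psi_d-\Theta=-d(1-z)\Theta_0\Pi_{>s}(C_n\Lambda_d)$. Since $(1-z)^{1+d}$ is bounded, the pair converges to $((1-z)\Phi_0C,(1-z)^{1+d}\Theta_0C)$ and eventually lies in $\mathcal K_{p,q}$.

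If $q<p$, use the weight $|(1-z)\Theta_0|^2(1+|\psi_d|^{-2})$, Lemma 4.3 with $-d$, and
$$\Phi=(1-z)\Phi_0\,\Pi_{\le s}\{C_n(1-z)^{-d}\},\qquad\Theta=(1-z)\Theta_0C_n .$$
The error is now $-d(1-z)^{1+d}\Theta_0\Pi_{>s}(C_n\Lambda_{-d})$. In both cases,
$$\mathcal E_{p,q}=O(e^{-4\sqrt{\lambda'}V}). \tag{5.8}$$

*Lower bound and limit.* Suppose (5.8) holds along a subsequence for some $\lambda'>0$, and pass to a weak limit $(\Phi,\Theta)$ of the minimizers. Put $P=\Phi_n\Theta_0$, $Q=\Theta_n\Phi_0$ and $R=P(1-z)^d-Q$. Then $\|R\|=O(e^{-2\sqrt{\lambda'}V})$. For $z=e^{i\omega}$ with $0<\omega<2\pi$, the function
$$J_d=(1-z)^d(1-\bar z)^{-d}=e^{id(\omega-\pi)}$$
has $j$th Fourier coefficient $\sin(\pi d)/\{\pi(d-j)\}$. Both functions
$$R(1-\bar z)^{-d}=PJ_d-Q(1-\bar z)^{-d},\qquad RJ_{-d}=P(1-\bar z)^d-QJ_{-d}$$
have $L^1$ norm $O(\|R\|)$ on the circle. Their Fourier coefficients of index $k>(p\vee q)+p_0+q_0$ give
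$$\Big|\sum_t\frac{P_t}{k-d-t}\Big|+\Big|\sum_t\frac{Q_t}{k+d-t}\Big|=O(e^{-2\sqrt{\lambda'}V}).$$
Apply Lemma 4.2 to $P$ if $p\le q$, and to $Q$ otherwise. With (4.2), this places $\Phi\Theta_0$ or $\Theta\Phi_0$ in $E_{\lambda'}H^2$. Both differ from $\Theta$ by outer factors, so $\Theta\in E_{\lambda'}H^2$. Now (5.3) and (5.7) give $\lambda'\le\lambda$. Together with the upper bound, this proves $\log\mathcal E_{p,q}\sim-4\sqrt\lambda\,V(p,q)$, which is the stated rate.

Finally, (5.8) holds for every $\lambda'<\lambda$, so every weak limit point has $\Theta\in E_\lambda H^2$. The equality case of (5.3) gives $\Theta=E_\lambda O_{d,1}$. The limiting pair lies on the boundary of the ball, and the convergence is therefore strong. ∎
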